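# Relaxed Wolfe rules for the Polak-Ribière-Polyak method: a threshold for their necessity and a convergent nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armand relaxed the sufficient decrease condition of the Wolfe line search in order to obtain descent directions in the Polak-Ribière-Polyak (PRP) method. We ask whether a relaxation is necessary, and whether one can also provide global convergence. Let $\omega_1<\omega_2$ be the Wolfe constants. For fixed $\omega_2$, the smallest condition number of a strongly convex function on which the Wolfe and descent conditions can become incompatible is asymptotic to $\omega_1^{-2}$ as $\omega_1\to0$. If $\omega_2\le 1/2$, there is a function of two variables, with condition number $O(\omega_1^{-2})$, on which every choice of Wolfe steps gives an ascent direction after two iterations. We then consider nonconvex functions with a locally Lipschitz gradient and bounded level sets. We construct a line search that enforces the weak curvature condition and sufficient descent at every iteration, and keeps the function value within any prescribed $\eta>0$ of its best previous value. With this line search, the unmodified PRP method finds trial points with arbitrarily small gradient. The safeguard that gives this result is theoretical, and no claim of efficiency is made.

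**Key words.** unconstrained optimization, conjugate gradient method, Wolfe conditions, nonmonotone line search

**AMS subject classification.** 65K05, 90C26, 90C30

## 1 Introduction

The Polak-Ribière-Polyak (PRP) method [9, 10] minimizes a smooth function $f:\mathbb R^n\to\mathbb R$ by means of the iteration

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$ and

$$\beta_{k+1}=\frac{(g_{k+1}-g_k)^\top g_{k+1}}{\|g_k\|^2}. \tag{1.2}$$

Given $0<\omega_1<\omega_2<1$, the step length $\alpha_k>0$ is usually required to satisfy the sufficient decrease condition

$$f(x_{k+1})\le f(x_k)+\omega_1\alpha_kg_k^\top d_k \tag{1.3}$$

and the curvature condition, in its weak form

$$g_{k+1}^\top d_k\ge\omega_2\,g_k^\top d_k \tag{1.4}$$

or in its strong form

$$|g_{k+1}^\top d_k|\le-\omega_2\,g_k^\top d_k. \tag{1.5}$$

These Wolfe conditions do not imply the descent condition

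$$g_{k+1}^\top d_{k+1}<0. \tag{1.6}$$

Gilbert and Nocedal [5] therefore continue the line search until a descent direction is found. Armand [1] gave a guarantee for such a procedure by replacing the right-hand side of (1.3) with a convex piecewise linear function of the step. He proved that the resulting method converges on strongly convex functions. For nonconvex functions he changed formula (1.2). His work suggests two questions.

The first is whether (1.3) really has to be relaxed. The quadratic example recalled in [1] exhibits a bad Wolfe step, but good steps exist on the same line. On a strongly convex function with condition number $\kappa$, the proof of [1, Corollary 3.6] shows that no relaxation is needed if $\kappa\le1/(2\omega_1)$. In Section 2 we show that, for fixed $\omega_2$, the true threshold is asymptotic to $\omega_1^{-2}$ as $\omega_1\to0$. If $\omega_2\le1/2$, then at a constant multiple of this value the failure can be forced on all choices of steps at once. Thus no line search, however well informed, can always realize (1.3), (1.4) and (1.6).

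The second question is whether a relaxation of (1.3) can give global convergence on nonconvex functions, while (1.2) and the curvature condition are kept. The examples of Powell [12], Dai [3] and Diao [4] show that certain choices of steps satisfying (1.5) lead to nonconvergence. The positive results known to us give up either the formula or the curvature condition. The scalar $\beta_{k+1}$ is truncated in [5], and it is computed from an intermediate point in [1]. Grippo and Lucidi [6, 7] keep (1.2) but accept short steps, which may violate (1.4); see also [13]. In [14] both Wolfe inequalities are altered.

In Sections 3 and 4 we answer this question positively for the weak curvature condition. Let $\eta>0$, and suppose that $\nabla f$ is locally Lipschitz and that the level set at height $f(x_0)+\eta$ is bounded. Our line search enforces (1.4) and sufficient descent at every iteration, and no iterate has a value more than $\eta$ above that of an earlier one. The method (1.1)–(1.2) then converges in the sense of [1, Theorem 3.7]: the gradient becomes arbitrarily small at points examined by the line search.

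The construction uses three known ideas. A short step nearly restarts the PRP method [11, 6]. Long directions turn slowly, so that long steps with $\beta_k\ge0$ cannot persist in a bounded set [5]. A temporary increase of $f$ can be accepted and checked later, as in the watchdog technique [2]. Our task is to obtain nearly vanishing values of $\beta_k$ without violating (1.4), and to recover the increase of $f$ that they cost.

## 2 Incompatibility of the Wolfe and descent conditions

We say that $f$ has condition number at most $\kappa$ if it is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, with $L/\mu\le\kappa$. Iteration $k$ is called *blocked* if $d_k$ is a descent direction and every step satisfying (1.3) and (1.4) gives $g_{k+1}^\top d_{k+1}>0$.

**Theorem 2.1** *Consider the iteration (1.1)–(1.2).*

*(i) If $f$ has condition number at most $\kappa$ and $\omega_1\le1/(1+\sqrt\kappa)$, then the exact step along a descent direction satisfies (1.3) and (1.5). It also satisfies (1.6), unless it reaches the minimizer of $f$.*

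*(ii) Let $\omega_2\in(0,1)$ and $K>1$. For all sufficiently small $\omega_1>0$, there exist a function on $\mathbb R^2$ with condition number at most $K\omega_1^{-2}$, a starting point, and steps $\alpha_0,\alpha_1$ satisfying (1.3), (1.5) and (1.6), such that iteration 2 is blocked.*

*(iii) Let $0<\omega_1<\omega_2\le1/2$. There exist a function on $\mathbb R^2$ with condition number at most $10^{12}\omega_1^{-2}$ and a starting point such that iteration 1 is blocked for every $\alpha_0$ satisfying (1.3) and (1.4).*

The estimate behind (i) appears in the work of Jin, Jiang and Mokhtari [8]. We include its short proof.

The examples are Moreau envelopes. Let $P=\max_iA_i$, where the $A_i$ are finitely many affine functions whose gradients have norm at most $Q$. For $\lambda>0$, the function

$$P^\lambda(z)=\min_p\Big\{P(p)+\frac{\|z-p\|^2}{2\lambda}\Big\}$$

is convex, has a $\lambda^{-1}$-Lipschitz gradient, and satisfies

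$$P-\tfrac12\lambda Q^2\le P^\lambda\le P,\qquad \nabla P^\lambda(z)=q\iff q\in\partial P(z-\lambda q). \tag{2.1}$$

In particular, $\nabla P^\lambda(z)$ is a convex combination of the gradients of those $A_i$ for which $A_i(z)\ge P(z)-2\lambda Q^2$.

**Proof of (i).** Parametrize the search line by arc length. Let $-\delta$ be the initial slope and $t_*$ the minimizer. At $t\in[0,t_*]$, minus the slope is at least $\max\{\delta-Lt,\ \mu(t_*-t)\}$. With $s=t_*/(1+\sqrt\kappa)$, the decrease of $f$ is therefore at least

$$\delta s-\tfrac12Ls^2+\tfrac12\mu(t_*-s)^2\ge\delta s\ge\omega_1\delta t_*.$$

The other assertions follow from $g_{k+1}^\top d_k=0$. $\square$

**Proof of (ii).** Choose $\rho\in(0,1)$ with $\rho^{-2}<K$. For $\gamma>0$, prescribe the gradients

$$g_0=(-1,-\gamma^{-1}),\qquad g_1=(-1,\gamma),\qquad g_2=(-\omega_2/2,-\gamma^{-1/2}).$$

The corresponding directions are

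$$d_0=(1,\gamma^{-1}),\qquad d_1=(1+\gamma^2,0),\qquad d_2=(\|g_2\|^2+\gamma^{1/2},\gamma^{-1/2}).$$

Conditions (1.5) and (1.6) hold for $k=0,1$, and $g_i^\top d_2<0$ for $i=0,1,2$. Put $u=-g_2/\|g_2\|$, $e=d_2/\|d_2\|$ and $c=u^\top e$. As $\gamma\to\infty$, both $u$ and $e$ tend to $(1,0)$, while $\|d_2\|/\|g_2\|\to\infty$.

Suppose that the next gradient satisfies (1.4) and has the form

$$g_3=-rv,\qquad v=u-\nu e,\qquad r>0,\qquad0\le\nu\le\rho. \tag{2.2}$$

Then $r\,v^\top e\le\omega_2\|g_2\|$, and so

$$\frac{\beta_3\,g_3^\top d_2}{\|g_3\|^2}
=\frac{\|d_2\|}{\|g_2\|}\left(\frac{(v^\top u)(v^\top e)}{\|v\|^2}-\frac{r\,v^\top e}{\|g_2\|}\right)
\ge\frac{\|d_2\|}{\|g_2\|}\left(\frac{(v^\top u)(v^\top e)}{\|v\|^2}-\omega_2\right).$$

The last parenthesis tends to $1-\omega_2$, uniformly in $\nu$. Fix $\gamma$ so large that the right-hand side exceeds 1 and $\|g_2\|<1$. Then (1.4) and (2.2) imply $g_3^\top d_3>0$.

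We now construct $f$. For steps $\alpha_0,\alpha_1>0$ to be chosen, set

$$x_2=g_2,\qquad x_1=x_2-\alpha_1d_1,\qquad x_0=x_1-\alpha_0d_0,\qquad\mu=\rho^2\omega_1^2.$$

Let $P_2(p)=\max\{g_2^\top p,\ \omega_1g_2^\top p\}$. For $i=1$ and then $i=0$, define

$$q_i=g_i-\mu(x_i-x_2),\qquad p_i=x_i-q_i,$$

$$A_i(p)=P_{i+1}(p_i)+q_i^\top(p-p_i),\qquad P_i=\max\{P_{i+1},A_i\}.$$

Consider first the limit case $\omega_1=0$. One has $(q-g_1)^\top d_1>0$ for $q\in\{0,g_2\}$, so $A_1(0)\to-\infty$ as $\alpha_1\to\infty$. Likewise $(q-g_0)^\top d_0>0$ for $q\in\{0,g_1,g_2\}$, so $A_0(0)\to-\infty$ as $\alpha_0\to\infty$ with $\alpha_1$ fixed. We can thus fix $\alpha_1$, and then $\alpha_0$, such that

$$A_0(p_1)<P_1(p_1),\qquad A_i(0)<-\|q_i\|-1,\qquad q_i^\top e<-\omega_1\qquad(i=0,1).$$

By continuity, these inequalities persist for small $\omega_1>0$. For $t\ge0$, $\|w\|\le1$ and $i=0,1$, they give

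$$A_i(te+w)<-1-\omega_1t\le P_2(te+w). \tag{2.3}$$

Let $P=P_0$, $\lambda=1$ and $f(z)=P^\lambda(z)+\frac\mu2\|z-x_2\|^2$. The condition number is at most $1+1/\mu$, which is at most $K\omega_1^{-2}$ for small $\omega_1$. Since $q_i\in\partial P(p_i)$, (2.1) gives $\nabla f(x_i)=g_i$ for $i=0,1$.

For $t\ge0$, put $m(t)=\max\{\omega_1,\ 1-tc/\|g_2\|\}$ and $p=te+(1-m(t))g_2$. Then $g_2^\top p\le0$, with equality when $m(t)>\omega_1$. Together with (2.3), this shows that $m(t)g_2\in\partial P(p)$. Hence

$$\nabla f(x_2+te)=m(t)g_2+\mu te,$$

and in particular $\nabla f(x_2)=g_2$. Using $m(t)\le\omega_1+\max\{0,\ 1-tc/\|g_2\|\}$ and integrating, we obtain

$$f(x_2)-f(x_2+te)\le\omega_1c\|g_2\|t+\tfrac12\|g_2\|^2-\tfrac12\mu t^2.$$

Thus (1.3) implies $\mu t\le\sqrt\mu\,\|g_2\|\le\rho\,m(t)\|g_2\|$. The new gradient has the form (2.2), and iteration 2 is blocked.

It remains to check (1.3) for $k=0,1$. The function $f$ is convex, its gradient is 2-Lipschitz, and $g_{k+1}^\top d_k\le0$. Therefore $f(x_k)-f(x_{k+1})\ge\frac14\|g_{k+1}-g_k\|^2$. This positive bound does not depend on $\omega_1$, so (1.3) holds for small $\omega_1$. $\square$

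**Proof of (iii).** Write $z=(x,y)$ and take $\gamma=1000$, $\lambda=10^{-8}$ and $\mu=\omega_1^2/4000$. Let $P$ be the maximum of

$$A_0=-10x,\qquad A_1=-9x+\gamma y-1,\qquad A_2=x+\gamma y-21,$$

$$A_3=8(y-x)-10,\qquad A_4=\omega_1(y-x)-2000.$$

The function $f(z)=P^\lambda(z)+\frac\mu2\|z\|^2$ satisfies the required bound on the condition number. Call $A_i$ *present* at $z$ if $A_i(z)\ge P(z)-0.1$. Then $f\ge P-0.1$, and only present pieces contribute to $\nabla P^\lambda$. We start at the origin, where $f\le0$ and $g_0=(-10,0)$.

Suppose that $x_1=(\xi,0)$ satisfies (1.3) and (1.4). Since $f(x_1)<0$, one has $\xi\le22$. The pieces $A_3$ and $A_4$ are not present on this half-line. Condition (1.4) requires a slope of at least $-5$, so $A_2$ is present. Comparison with $A_1$ gives $\xi\ge1.99$, and then $A_0$ is not present. It follows that

$$g_1=(c,\gamma),\quad-5\le c\le2,\qquad d_1=\frac{\|g_1\|^2}{10}\Big(1,-\frac a\gamma\Big),\qquad a=\frac{10\gamma^2}{\|g_1\|^2}\in[9.99,10].$$

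Parametrize the second search line by $z=(\xi+t,-at/\gamma)$, $t\ge0$. The initial slope is $c-a\in[-15,-7]$, and $\|z\|\le x-y\le22+1.01t$. Suppose that $t$ satisfies (1.3) and (1.4). The first condition gives

$$-\omega_1(22+1.01t)-2000.1\le f(z)\le-7\omega_1t.$$

Hence $t\le336/\omega_1$ and $\mu\|z\|\le\omega_1/10$.

The second condition requires a slope of at least $-7.5$, whereas $A_0,\dots,A_3$ have slopes at most $-8$ on this line. So $A_4$ is present. From $A_3\le A_4+0.1$ we get $x-y\ge248$, and thus $t\ge220$. Then

$$A_3-A_2=11-9\xi+(a-9-8a/\gamma)t\ge11,\qquad A_2>A_1,\qquad A_3-A_0>1.$$

Only $A_3$ and $A_4$ can be present, so $g_2=s(-1,1)+\mu z$ with $\omega_1\le s\le8$. Therefore $g_2=(-s_1,s_2)$ with $s_1,s_2\in[0.9s,1.1s]$. We deduce that

$$\|g_2\|^2\le2.42s^2,\qquad g_2^\top g_1-\|g_2\|^2\ge800s,\qquad-g_2^\top d_1\ge0.09s\|g_1\|^2.$$

By (1.1) and (1.2), $g_2^\top d_2\ge72s^2-2.42s^2>0$. $\square$

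## 3 The line search algorithm

We now drop convexity. The constants $\omega_1,\omega_2$, a margin $\eta>0$ and a tolerance $\varepsilon>0$ are given.

**Assumption 3.1** *The function $f$ is differentiable, its gradient is locally Lipschitz, and the set $\mathcal L=\{x:f(x)\le f(x_0)+\eta\}$ is bounded.*

The whole algorithm stops as soon as it evaluates a point of $\mathcal L$ at which $\|\nabla f\|\le\varepsilon$. The need for such a test inside the line search is explained in [1, 7]. The tolerance is used nowhere else.

At iteration $k$, put $D_k=\|d_k\|$, $e_k=d_k/D_k$ and $\delta_k=-g_k^\top e_k$. For a step of length $t$, we write

$$\phi(t)=f(x_k+te_k),\qquad g(t)=\nabla f(x_k+te_k),$$

$$\beta(t)=\frac{(g(t)-g_k)^\top g(t)}{\|g_k\|^2},\qquad d(t)=-g(t)+\beta(t)d_k.$$

The accepted length is $t_k=\alpha_kD_k$. It will always satisfy

$$\phi'(t)\ge-\omega_2\delta_k \tag{3.1}$$

and

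$$\beta(t)\,\phi'(t)\,D_k\le\tfrac12\|g(t)\|^2. \tag{3.2}$$

The first inequality is (1.4). The second is the sufficient descent condition $g(t)^\top d(t)\le-\frac12\|g(t)\|^2$.

An *ordinary iteration* applies the algorithm of [1, Section 2] to $\phi$, with (1.5) and (3.2) as the stopping criterion. This criterion holds at every stationary point of $\phi$, and $\phi$ is bounded below. That algorithm generates steps $\tau_0=0,\tau_1,\dots$, each after finitely many evaluations, until the criterion holds. We use the following facts from [1, Lemma 2.2, inequality (2.1) and Proposition 2.3].

- In the first phase the steps increase, $\phi'$ is negative at all of them except possibly the last, and
$$\phi(\tau_i)\le\phi(0)+\omega_1\sum_{l<i}(\tau_{l+1}-\tau_l)\max_{r\le l}\phi'(\tau_r). \tag{3.3}$$
- The steps of the second phase, if any, lie between the last two steps of the first phase and do not increase $\phi$.
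- If the search never stops, a subsequence of $\{\phi'(\tau_i)\}$ tends to zero.

Ordinary iterations can fail to converge only if $D_k$ becomes large. In that case successive search lines nearly coincide, and a negative $\beta_k$ reverses the motion along them. We then start an *excursion*. It first locates two low but steep walls of $f$ on the current line. When a reversal cannot be avoided, the step is extended up to a wall. The next initial slope is then steep, so that (3.1) excludes only short intervals. This allows a step with very small $|\beta|$, unless another reversal occurs.

Since the constants of the problem are unknown, the parameters depend on an index $j\ge1$:

$$\theta_j=\exp(-j^4),\qquad h_j=\exp(-\theta_j^{-4}),\qquad\eta_j=2^{-j-1}\eta.$$

---

**SAFEGUARDED PRP ALGORITHM**

1. Set $k=0$, $j=1$ and $\bar f=+\infty$.
2. While $D_k<1/h_j$, perform ordinary iterations.
3. If $f(x_k)>\bar f$, set $j=j+1$ and $\bar f=+\infty$, and go to Step 2.
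4. Set $\bar f=f(x_k)-h_j$, perform an excursion, and go to Step 2.

**EXCURSION**

**E1.** Set $m=k$, $e=e_m$, $f_m=f(x_m)$, $\theta=\theta_j$ and $\psi(u)=f(x_m+ue)$. Evaluate $\psi$ and $\psi'$ at the multiples of $h_j$, on each side of 0, until $\psi$ exceeds $f_m+\eta_j$. Look for two of these multiples $u_-\le0<u_+$ and a number $h=2^ih_j\le\min\{\theta^4,\eta_j/2\}$, with an integer $i\ge0$, such that

- $\psi\le f_m+h$ at all multiples of $h_j$ in $[u_-,u_+]$;
- $\psi'(u_+)\ge h\theta^{-3}$ and $\psi'(u_-)\le-h\theta^{-3}$.

If there are none, return.

**E2.** Set $b=\sup\{t\ge0:u_-\le e^\top(x_k+te_k-x_m)\le u_+\}$. If $b=\infty$ or $k-m\ge D_m$, return.

**E3.** Among the positive mesh points $t=b-i\theta/D_k$, $i=0,1,\dots$, look for one that satisfies (3.1), (3.2), $\phi(t)\le f_m+\eta_j$ and at least one of the following conditions:

- (X) *exit:* $\phi(t)\le f_m-2h+1/(j\|d(t)\|)$;
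- (S) *small:* $|\beta(t)|\le\theta$;
- (W) *wall:* $t=b$ and $\beta(t)<0$;
- (F) *forward:* $\beta(t)>0$, and the preceding step of this excursion, if any, was not of type W.

If there is none, return. The type of the step is the first condition in the list that holds.

**E4.** Take this step in (1.1)–(1.2) and set $k=k+1$. If its type is X, return. Otherwise go to Step E2.

---

**Lemma 3.2** *Suppose that Assumption 3.1 holds. Then $f(x_l)\le f(x_k)+\eta$ whenever $k\le l$. Every excursion satisfies $f_m+\eta_j\le f(x_0)+\eta$ and uses finitely many evaluations.*

**Proof.** Put $r_k=f(x_k)-\min_{i\le k}f(x_i)$ and $\rho_j=\eta_j+2\sum_{i<j}\eta_i$. We show by induction that $r_m\le\rho_j$ when an excursion with index $j$ starts at $x_m$. Up to the first excursion, $r_k=0$.

All iterates of an excursion, except possibly the last, have values above $f_m-2h\ge f_m-\eta_j$, because of (X). Ordinary iterations decrease $f$. Hence, from $k=m$ up to the start of the next excursion,

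$$\min_{i\le k}f(x_i)\ge\min\{f_m-\rho_j,\ f(x_k)\},\qquad f(x_k)\le f_m+\eta_j.$$

This gives $r_k\le\rho_j+\eta_j\le\min\{\rho_{j+1},\eta\}$. If the next excursion has the same index $j$, it starts with $f(x_k)\le f_m$ by Step 3, so that $r_k\le\rho_j$. This completes the induction and proves both inequalities.

Step E1 is finite because $\mathcal L$ is bounded. Step E2 limits the number of iterations, and each mesh in Step E3 is finite. $\square$

## 4 Global convergence of the PRP method

Throughout this section Assumption 3.1 holds. With a view to a contradiction, we suppose in Lemmas 4.1–4.5 and Proposition 4.6 that the algorithm never stops. Thus $\|\nabla f\|>\varepsilon$ at every evaluated point of $\mathcal L$.

Let $\Omega$ be the set of points within distance 1 of the convex hull of $\mathcal L$. Let $\Delta$ be its diameter, and let $L$ and $M$ be a Lipschitz constant and a bound for $\nabla f$ on $\Omega$. The letters $c$ and $C$ denote positive constants that depend only on $L,M,\Delta,\varepsilon,\omega_1,\omega_2$. The words "for large $j$" refer to a threshold that depends only on these quantities and on $\eta$.

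With $B=3LM/\varepsilon^2$, one has

$$\delta_k\ge\frac{\varepsilon^2}{2D_k},\qquad\beta(0)=0,\qquad|\beta(t)-\beta(t')|\le B|t-t'|, \tag{4.1}$$

provided that the points involved belong to $\Omega$.

**Lemma 4.1** *The line search of an ordinary iteration terminates, and*

$$f(x_k)-f(x_{k+1})\ge c\max\{t_k/D_k,\ 1/D_k^2\}.$$

**Proof.** If $\tau_i$ violates (1.5), then $|\phi'(\tau_i)|>\omega_2\delta_k$. If it violates (3.2), then $|\phi'(\tau_i)|>\varepsilon^2/(2B\Delta D_k)$. By (4.1), $|\phi'|\ge c/D_k$ at $\tau_0$ and at every step that fails the criterion. Hence the search terminates.

Inequality (3.3) and the property of the second phase give a decrease of at least $ct_k/D_k$. Finally, (3.1) implies $Lt_k\ge(1-\omega_2)\delta_k$, so $t_k\ge c/D_k$. $\square$

**Lemma 4.2** *For large $j$, the search in Step E1 succeeds.*

**Proof.** Let $N=\lceil\theta^{-4}\rceil$. For large $j$ one has $2^Nh_j\le\theta^4\le\eta_j/2$. For $0\le i\le N$, let $a_i^\pm$ be the first $u>0$ such that $\psi(\pm u)=f_m+2^ih_j$. Both sequences increase, and $a_N^++a_N^-\le\Delta$. So there is an $i<N$ for which both differences $a_{i+1}^\pm-a_i^\pm$ are at most $\Delta\theta^4$.

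Put $h=2^{i+1}h_j$. The mean value theorem gives points $v_\pm\in(a_i^\pm,a_{i+1}^\pm)$ with $\pm\psi'(\pm v_\pm)\ge h/(2\Delta\theta^4)$. Round $\pm v_\pm$ toward zero to multiples $u_\pm$ of $h_j$. Then $\psi\le f_m+h$ on $[u_-,u_+]$ and, for large $j$,

$$\pm\psi'(u_\pm)\ge\frac h{2\Delta\theta^4}-Lh_j\ge h\theta^{-3}.$$

Moreover, $u_+>0$ because $\psi'(0)<0$. $\square$

Now let $h,u_-,u_+$ be any values found in Step E1. Define

$$Z_{m-1}=h,\qquad Z_k=h+\sum_{i=m+1}^k\frac1{D_i},\qquad Y_k=Z_{k-1}D_k\qquad(k\ge m).$$

The quantity $Z_k$ measures the drift of the search line. An index $k$ is called *regular* if

$$Z_k\le h/\theta\qquad\text{and}\qquad Y_k\ge j^{-2}.$$

The index $m$ is regular, since $D_m\ge1/h_j$. At a regular index one has

$$Z_k\le\theta^3,\qquad D_k\ge\frac{\theta}{j^2h}\ge\frac1{j^2\theta^3}. \tag{4.2}$$

These bounds tend to zero and to infinity, respectively, as $j\to\infty$.

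**Lemma 4.3** *Let $j$ be large and let $m,\dots,k$ be regular. Put $\sigma_k=\prod_{i=m+1}^k\operatorname{sign}\beta_i$. Then $\sigma_ke^\top e_k\ge1/2$. At iteration $k$ one has $0<b\le\Delta$ and*

$$\phi\le f_m+CZ_k\le f_m+\eta_j\ \text{ on }[0,b],\qquad\phi'(b)\ge\tfrac12h\theta^{-3}. \tag{4.3}$$

**Proof.** For $m<i\le k$, (4.2) gives $D_i\ge2M$, so $\beta_i\ne0$. Since $\|d_i-\beta_id_{i-1}\|\le M$, one has $\|e_i-(\operatorname{sign}\beta_i)e_{i-1}\|\le2M/D_i$. Summation gives

$$\|e_i-\sigma_ie\|\le2MZ_i\le\tfrac12\qquad(m\le i\le k), \tag{4.4}$$

which proves the first assertion.

Put $w_i=d_i/(e^\top d_i)$, so that $\|w_i\|\le2$. By (1.1),

$$w_i-w_{i-1}=\frac{(e^\top g_i)w_{i-1}-g_i}{e^\top d_i},\qquad\text{hence}\qquad\|w_i-w_{i-1}\|\le\frac{6M}{D_i}.$$

Call $e^\top(z-x_m)$ the abscissa of $z$, and let $\ell_i(u)$ be the point of the $i$th search line with abscissa $u$. The affine map $\ell_i$ has derivative $w_i$. It agrees with $\ell_{i-1}$ at the abscissa of $x_i$, which lies in $[u_-,u_+]$. Since $u_+-u_-\le\Delta$, we obtain

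$$\|\ell_k(u)-(x_m+ue)\|\le6M\Delta Z_k\le1\qquad(u_-\le u\le u_+). \tag{4.5}$$

These points belong to $\Omega$, so $b\le\Delta$. Since $\psi\le f_m+h+Mh_j$ on $[u_-,u_+]$, the first part of (4.3) follows from (4.5) and (4.2).

The point $x_k+be_k$ is $\ell_k(u_+)$ if $\sigma_k=1$, and $\ell_k(u_-)$ otherwise. By (4.4) and (4.5), $\phi'(b)\ge h\theta^{-3}-CZ_k\ge\frac12h\theta^{-3}$. Finally, $b>0$ because $\phi'(0)<0$. $\square$

**Lemma 4.4** *Under the assumptions of Lemma 4.3, Step E3 finds a step at iteration $k$.*

**Proof.** Suppose that it does not. Then all mesh points have been evaluated. They lie in $\mathcal L$ by (4.3) and Lemma 3.2, so $\|g(t)\|>\varepsilon$ at each of them.

We begin with a rounding argument. Let $t_*\in(0,b]$ satisfy

$$\phi'(t_*)\ge-\tfrac12\omega_2\delta_k,\qquad\beta(t_*)\phi'(t_*)\le0, \tag{4.6}$$

and let $t$ be the smallest mesh point with $t\ge t_*$. Then $t-t_*\le\theta/D_k$. By (4.1) and (4.2), for large $j$,

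$$\phi'(t)\ge-\tfrac12\omega_2\delta_k-\frac{L\theta}{D_k}\ge-\omega_2\delta_k,\qquad
\beta(t)\phi'(t)D_k\le C\theta\le\frac{\varepsilon^2}2,\qquad
|\beta(t)-\beta(t_*)|\le\frac\theta2.$$

Thus $t$ satisfies (3.1) and (3.2). The bound on $\phi(t)$ in Step E3 holds by (4.3). We now distinguish three cases.

*Case 1: $\min_{[0,b]}\phi\le f_m-h/\theta$.* A minimizer $t_*$ is interior to $[0,b]$, so it satisfies (4.6). By (4.2),

$$\phi(t)\le f_m-h/\theta+Mj^2h\le f_m-2h,$$

and (X) holds.

*Case 2: $\beta(b)<0$.* Since $\phi'(b)>0$, the step $t=b$ satisfies (3.1), (3.2) and (W).

*Case 3: neither of the preceding cases occurs.* Let $t'$ be the last point of $[0,b]$ at which $\beta\le0$. Then $\beta(t')=0$ and $\beta\ge0$ on $[t',b]$. Let $t_*$ be the first point of $[t',b]$ at which $\phi'\ge-\frac12\omega_2\delta_k$. It exists by (4.3), and it is positive. Either $t_*=t'$ or $\phi'(t_*)<0$, so (4.6) holds. Since $\beta(t)\ge-\theta/2$, the rounded step satisfies (S) or (F), unless the preceding step was of type W.

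Suppose that it was, and let $s=g_k^\top e_{k-1}$ be the final slope of that step. By (4.3) at iteration $k-1$, $s\ge\frac12h\theta^{-3}$. Since $\beta_k<0$ and $h\theta^{-3}\le\theta$,

$$\delta_k\ge\frac{\|g_k\|^2+|\beta_k|D_{k-1}s}{\|g_k\|+|\beta_k|D_{k-1}}\ge\min\{\varepsilon,s\}\ge\tfrac12h\theta^{-3}.$$

The oscillation of $\phi$ on $[0,b]$ is at most $Ch/\theta$, by (4.3) and the exclusion of Case 1. On $[t',t_*)$ one has $\phi'<-\frac12\omega_2\delta_k$. Hence $t_*-t'\le C\theta^2$, and (4.1) gives $0\le\beta(t_*)\le\theta/2$. So (S) holds.

In each case a mesh point is acceptable, which is a contradiction. $\square$

**Lemma 4.5** *Under the assumptions of Lemma 4.3, let $m\le p\le q\le k$. If the steps $p,\dots,q$ are all of type F or W, then $\sum_{i=p}^q|\beta_{i+1}|\le C$.*

**Proof.** A step of type F never follows one of type W. The string therefore consists of steps of type F followed by steps of type W.

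During the first part, $\sigma_i$ is constant. The abscissa moves monotonically in $[u_-,u_+]$, by at least $t_i/2$ at each step. By (4.1), this part contributes at most $2B\Delta$.

For the second part, (1.2) and $2g_{i+1}^\top g_i\le\|g_{i+1}\|^2+\|g_i\|^2$ give

$$\|g_{i+1}\|^2\le(1+2\beta_{i+1})\|g_i\|^2\le\exp(-2|\beta_{i+1}|)\,\|g_i\|^2.$$

Since $\varepsilon<\|g_i\|\le M$, this part contributes at most $\log(M/\varepsilon)$. $\square$

**Proposition 4.6** *For large $j$, every excursion ends with a step of type X.*

**Proof.** Suppose that the indices $m,\dots,l-1$ are regular and that the corresponding steps have been taken, none of type X. We show that $l$ is regular.

The failure of (X) and (4.3) give

$$\frac1{jD_l}<f(x_l)-f_m+2h\le(C+2)Z_{l-1}\le jZ_{l-1}.$$

Thus $Y_l\ge j^{-2}$, and in particular $D_l\ge2M$.

For $m\le k<l$, the inequality $D_{k+1}\le M+|\beta_{k+1}|D_k$ now implies $D_{k+1}\le2|\beta_{k+1}|D_k$. Also $Z_k\le(1+1/Y_k)Z_{k-1}\le2j^2Z_{k-1}$. Hence

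$$Y_{k+1}\le\tfrac12\big(8j^2|\beta_{k+1}|\big)Y_k.$$

By Lemma 4.5 and the inequality $s\le\exp(s)$, the product of the factors $8j^2|\beta_{k+1}|$ over a string of steps of type F or W is at most $\exp(8Cj^2)\le\exp(j^3)$. A step of type S has a factor at most $8j^2\theta\le\exp(-j^3)$. Since the strings are separated by steps of type S, we obtain

$$j^{-2}\le Y_l\le\exp(j^3)\,2^{k-l}\,Y_k\qquad(m\le k\le l). \tag{4.7}$$

By (4.7), the sum of $1/Y_k$ over the indices with $l-k\ge2j^3$ is at most $2j^2\exp(j^3)4^{-j^3}\le1$. There are at most $2j^3$ other indices, and each satisfies $1+1/Y_k\le2j^2$. For large $j$, it follows that

$$Z_l=h\prod_{k=m+1}^l\Big(1+\frac1{Y_k}\Big)\le3h\,(2j^2)^{2j^3}\le h\exp(j^4)=\frac h\theta.$$

So $l$ is regular.

Taking $k=m$ in (4.7) gives $2^{l-m}\le j^2\exp(j^3)D_m\le D_m^2$, and therefore $l-m<D_m$. By induction and Lemmas 4.2–4.4, the excursion cannot return from Step E1, E2 or E3. It is finite, so it ends with a step of type X. $\square$

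**Theorem 4.7** *Suppose that Assumption 3.1 holds. The iterates of the safeguarded algorithm satisfy (1.1), (1.2), the weak curvature condition (1.4), and*

$$g_k^\top d_k\le-\tfrac12\|g_k\|^2,\qquad f(x_k)\le\min_{i\le k}f(x_i)+\eta.$$

*For every $\varepsilon>0$, the algorithm stops after finitely many evaluations, at an iterate or a trial point $z\in\mathcal L$ with $\|\nabla f(z)\|\le\varepsilon$.*

**Proof.** The first assertions follow from (3.1), (3.2) and Lemma 3.2. Suppose that the algorithm never stops. We claim that Step 3 does not increase $j$ once $j$ is large.

Consider an excursion with large $j$ that ends at $x_l$. By Proposition 4.6 and the bound on $\phi$ in Step E3,

$$f(x_l)-(f_m-2h)\le\min\Big\{\frac1{jD_l},\ 2\eta_j\Big\}. \tag{4.8}$$

If $D_l\ge1/h_j$, this gives $f(x_l)\le f_m-h_j=\bar f$, as required.

Otherwise $\bar D=\max\{D_l,2M\}<1/h_j$. If Step 3 is reached again, some ordinary iteration $k\ge l$ before it satisfies $D_k\le\bar D<D_{k+1}$. From $D_{k+1}\le M+|\beta_{k+1}|D_k$ we get $|\beta_{k+1}|\ge1/2$, so $t_k\ge1/(2B)$. By Lemma 4.1, this iteration decreases $f$ by at least $c/(2B\bar D)$. For large $j$, this amount exceeds the right-hand side of (4.8). Thus Step 3 is reached with a value at most $f_m-2h\le\bar f$, and the claim is proved.

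The index $j$ is therefore eventually constant. From then on, each passage through Step 4 lowers $\bar f$ by at least $h_j$. Since $f$ is bounded below, there are finitely many excursions. The algorithm thus ends up performing infinitely many ordinary iterations with $D_k<1/h_j$. By Lemma 4.1, each of them decreases $f$ by at least $ch_j^2$, a contradiction. $\square$

## 5 Conclusion

Some relaxation of the Wolfe conditions is necessary if the PRP method is to generate descent directions, even for strongly convex functions of two variables. For fixed $\omega_2$ and $\omega_1\to0$, the need first appears at the condition number $(1+o(1))\,\omega_1^{-2}$.

Under Assumption 3.1, an arbitrarily small departure from monotonicity is enough to obtain global convergence in the sense of Theorem 4.7, while formula (1.2) and the weak curvature condition hold at every iteration.

The second result is one of principle. The parameters were chosen to simplify the proof, and an excursion may require an enormous number of evaluations. As long as $\|d_k\|<10^{23}$, the algorithm coincides with that of [1] equipped with a sufficient descent test, so we report no numerical experiments. We do not know whether a monotone line search satisfying (1.4) and (1.6) can give the same convergence result, or whether the number of evaluations can be made polynomial in $1/\varepsilon$.
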